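\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}[prop]{Remark}
\newtheorem{alg}[prop]{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\mbg}{\mathbf{g}}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the unit step size theorem\\ for logarithmic barrier based matrix balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matrix balancing can be carried out by the Knight--Ruiz Newton iteration. Wijesinghe and Chen equipped this iteration with a line search on a logarithmic barrier function, and proved that the step size is eventually $1$ when the matrix has total support. Their proof has two phases and rests on uniform norm bounds obtained by compactness. We give a direct proof of the same theorem. The Newton equation itself bounds the row and column sums from below, and this yields a descent inequality with absolute constants. Each damped step then lowers the barrier function by a fixed amount, so the number of damped steps has an explicit bound. The proof needs no compactness argument, no upper bound on the scaled matrices and no prior convergence result. We also show that total support is necessary.
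\end{abstract}

\section{Introduction}

Point-set matching is often modelled by optimal transport. Under entropy regularization, the transport plan is found by rescaling the rows and columns of a nonnegative matrix until it is doubly stochastic~\cite{Cuturi}. This task is called matrix balancing. Sinkhorn and Knopp~\cite{SK} showed that it has a solution exactly when the matrix has total support. The solutions minimize a logarithmic barrier function, which Marshall and Olkin~\cite{MO} used to study their existence. The history of the subject is surveyed in~\cite{Idel}.

Newton methods are attractive when high accuracy is required. For the logarithms of the scaling vectors, local quadratic convergence is studied in~\cite{BCLW}, and box constrained second-order methods with global guarantees are given in~\cite{ALOW,CMTV}. The Knight--Ruiz (KR) method~\cite{KR} instead updates the scaling vectors themselves. Wijesinghe and Chen~\cite{WC} introduced a damped version of KR, the logarithmic barrier (LB) method. Their main theorem~\cite[Theorem~3]{WC} states that, under total support, LB takes the full KR step at all sufficiently late iterations.

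The proof in~\cite{WC}, the only one we know of, follows the two-phase analysis of Newton's method in~\cite[Section~9.5]{BV}. It confines the scaled matrices to a compact set and deduces three uniform norm bounds. A first Taylor estimate then bounds the step sizes away from zero and shows that the Newton decrement tends to zero. A second estimate shows that the unit step is accepted once the decrement is small.

\subsection{Contributions}

The purpose of this paper is to prove that theorem by a shorter route, for the same matrices, starting points and line search parameters.

First, we observe that the Newton equation, read one row at a time, bounds the error made by modifying the Hessian, on the only side that matters for descent. The result is one descent inequality with absolute constants (Prop.~\ref{descent}). It replaces both Taylor estimates and makes all upper bounds on the scaled matrices unnecessary.

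Second, we count the damped steps directly (Theorem~\ref{main}), without first showing that anything converges. The counting device is a familiar one: a rejected trial step cannot be short, so the step accepted after it gains a definite amount. Hamad and Hinder~\cite[Section~2.1]{HH} use it in a similar form for a regularized Newton method with a Lipschitz Hessian. Two further ingredients are shared with~\cite{WC} and are proved again here. One is the consistency of the Newton equation (see also~\cite{KR}). The other is the idea of restricting the barrier function to a positive diagonal.

Section~\ref{secMB} describes the method, and Section~\ref{secstep} proves the theorem. No outside result is used in these two sections. The appendix, on which the proof does not depend, derives convergence from the theorem and shows that total support is necessary.

\subsection{Notations}

We write $\langle x,y\rangle$ for the inner product, $\|x\|$ for the Euclidean norm and $x\odot y$ for the entrywise product. Logarithms and inequalities of vectors are taken entrywise. The all-ones vector in $\IR^{2n}$ is $\one$, the identity matrix is $I$, and $H^\dagger$ is the Moore--Penrose inverse of $H$. The indices $i,j,l$ run over $\{1,\dots,n\}$, and $p,q$ run over $\{1,\dots,2n\}$. The subscript $k$ is reserved for the iteration number.

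\section{Matrix balancing}\label{secMB}

\subsection{Total support condition}

Fix a nonzero nonnegative matrix $A\in\IR^{n\times n}$. Let $\Sigma:=\{(i,j):A_{i,j}>0\}$, and let $\delta$ be the smallest positive entry of $A$.

\begin{definition}[\cite{SK}]
A positive diagonal of $A$ is a subset $\{(l,\sigma(l)):l=1,\dots,n\}$ of $\Sigma$, where $\sigma$ is a permutation. The matrix $A$ has support if a positive diagonal exists. It has total support if the positive diagonals cover $\Sigma$.
\end{definition}

From now on, $A$ has support.

\subsection{The logarithmic barrier (LB) method}

For a positive vector $\zeta\in\IR^{2n}$, define
\[
X_{i,j}:=\zeta_iA_{i,j}\zeta_{n+j},\qquad
B:=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad
C:=\diag(B\one),\qquad v:=B\one-\one .
\]
Thus $X$ is doubly stochastic exactly when $v=0$. The barrier function, the relative Newton direction and the squared Newton decrement are
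\[
\mbg(\zeta):=\tfrac12\langle\one,B\one\rangle-\langle\one,\log\zeta\rangle,\qquad
y:=(C+B)^\dagger v,\qquad \lambda^2:=\langle v,y\rangle .
\]
Since $\zeta\odot\nabla\mbg(\zeta)=v$, the derivative of $\mbg$ in the direction $-\zeta\odot y$ is $-\lambda^2$. The method of~\cite{WC} backtracks along this direction, with the safeguard of their Remark~3.4 and the Armijo test of their Appendix~A.3.

\begin{alg}[LB]\label{LB}
Input: a positive vector $\zeta_1\in\IR^{2n}$ and parameters $\beta\in(0,1/2)$, $\rho\in(0,1)$, $\epsilon_+\in(0,1)$. For $k=1,2,\dots$, let $y_k$ and $\lambda_k^2$ be computed at $\zeta_k$, and do the following.
\begin{itemize}
\item Let $\alpha_k$ be the first of the trial values $\alpha=1,\rho,\rho^2,\dots$ that satisfies
\begin{equation}\label{test}
\alpha y_k\le(1-\epsilon_+)\one
\qquad\text{and}\qquad
\mbg\big(\zeta_k\odot(\one-\alpha y_k)\big)\le\mbg(\zeta_k)-\beta\alpha\lambda_k^2 .
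\end{equation}
\item Set $\zeta_{k+1}:=\zeta_k\odot(\one-\alpha_ky_k)$.
\end{itemize}
\end{alg}

A step with $\alpha_k=1$ is a KR step. The other steps are called damped.

\subsection{Consistency of the Newton equation}

For $w\in\IR^{2n}$ we have
\begin{equation}\label{form}
\langle w,(C+B)w\rangle=\sum_{(i,j)\in\Sigma}X_{i,j}(w_i+w_{n+j})^2 .
\end{equation}
Hence, for every $\zeta>0$, the symmetric matrix $C+B$ is positive semi-definite with null space
\[
\cN:=\{w:\ w_i+w_{n+j}=0\text{ for all }(i,j)\in\Sigma\}.
\]
If $w\in\cN$ and $\sigma$ gives a positive diagonal, then
\[
\langle v,w\rangle=\sum_{(i,j)\in\Sigma}X_{i,j}(w_i+w_{n+j})-\sum_l(w_l+w_{n+\sigma(l)})=0 .
\]
So $v$ lies in the range of $C+B$, and the definition of $y$ gives
\begin{equation}\label{newton}
(C+B)y=v,\qquad y\perp\cN,\qquad \lambda^2=\langle y,(C+B)y\rangle .
\end{equation}

\section{Step size of LB}\label{secstep}

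\subsection{Two estimates}

In the variable $y$, the Hessian of $\mbg$ is $I+B$, whereas LB uses $C+B$. The Newton equation bounds the difference $I-C$ from above, which gives the following estimate.

\begin{prop}\label{descent}
Let $\zeta>0$, $0<\alpha\le1$ and $\alpha\|y\|\le1/2$. Then
\[
\mbg\big(\zeta\odot(\one-\alpha y)\big)-\mbg(\zeta)\le-\frac{\alpha}{2}\lambda^2+2\alpha^2\|y\|^3 .
\]
\end{prop}

\begin{proof}
Row $p$ of the equation $(C+B)y=B\one-\one$ reads
\begin{equation}\label{row}
\sum_qB_{p,q}(1-y_p-y_q)=1 .
\end{equation}
The entries of $B$ are nonnegative, so $C_{p,p}(1+2\|y\|)\ge1$, and therefore $1-C_{p,p}\le2\|y\|$. By~\eqref{newton},
\[
\langle y,(I+B)y\rangle=\lambda^2+\langle y,(I-C)y\rangle\le\lambda^2+2\|y\|^3 .
\]
The power series of the logarithm gives $-\log(1-s)\le s+s^2/2+|s|^3$ for $|s|\le1/2$. Since $\sum_p|y_p|^3\le\|y\|^3$, we obtain
\begin{align*}
\mbg\big(\zeta\odot(\one-\alpha y)\big)-\mbg(\zeta)
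&=-\alpha\langle B\one,y\rangle+\frac{\alpha^2}{2}\langle y,By\rangle-\sum_p\log(1-\alpha y_p)\\
&\le-\alpha\lambda^2+\frac{\alpha^2}{2}\langle y,(I+B)y\rangle+\alpha^3\|y\|^3\\
&\le-\alpha\Big(1-\frac\alpha2\Big)\lambda^2+\alpha^2(1+\alpha)\|y\|^3 .
\end{align*}
The claim follows from $\alpha\le1$.
\end{proof}

Total support enters only in the next estimate. Let $\mu>0$ be the smallest positive eigenvalue of the quadratic form $\sum_{(i,j)\in\Sigma}(w_i+w_{n+j})^2$. This form depends only on $\Sigma$, and its null space is $\cN$.

\begin{prop}\label{lower}
Let $A$ have total support. Then every $\zeta>0$ satisfies
\[
\mbg(\zeta)\ge n\log\delta\qquad\text{and}\qquad\lambda^2\ge\mu\,\delta^ne^{-\mbg(\zeta)}\|y\|^2 .
\]
\end{prop}

\begin{proof}
Given $(i,j)\in\Sigma$, take a positive diagonal with $\sigma(i)=j$. Since $xe^{-x}\le\min\{1,x\}$ for $x\ge0$,
\begin{equation}\label{diagonal}
\delta^ne^{-\mbg(\zeta)}
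=\Big(\prod_l\delta\,\zeta_l\,\zeta_{n+\sigma(l)}\Big)e^{-\langle\one,B\one\rangle/2}
\le\prod_lX_{l,\sigma(l)}e^{-X_{l,\sigma(l)}}
\le\min\{1,X_{i,j}\}.
\end{equation}
The bound by $1$ is the first claim. For the second, insert the lower bound on $X_{i,j}$ into~\eqref{form} with $w=y$, and use~\eqref{newton}.
\end{proof}

\subsection{Number of damped steps}

Introduce the positive constants
\[
m:=\mu\,\delta^ne^{-\mbg(\zeta_1)},\qquad
\theta:=\min\Big\{\frac{1-\epsilon_+}{2},\ \frac{(1-2\beta)m}{4}\Big\},
\]
where $\zeta_1$ is the starting vector. The following is Theorem~3 of~\cite{WC}, with an explicit count added.

\begin{theorem}\label{main}
Let $A$ have total support. Then every line search in Algorithm~\ref{LB} terminates, and $\alpha_k=1$ for all sufficiently large $k$. More precisely,
\begin{equation}\label{count}
\#\{k:\alpha_k<1\}\le\frac{\mbg(\zeta_1)-n\log\delta}{\beta\rho\,m\,\theta^2}.
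\end{equation}
\end{theorem}

\begin{proof}
Suppose that $\zeta_k>0$ and $\mbg(\zeta_k)\le\mbg(\zeta_1)$, as is the case for $k=1$. Prop.~\ref{lower} gives $\lambda_k^2\ge m\|y_k\|^2$. We claim that every $\alpha\in(0,1]$ with $\alpha\|y_k\|\le\theta$ satisfies~\eqref{test}. The safeguard holds because $\theta<1-\epsilon_+$. The Armijo test follows from Prop.~\ref{descent}, because $\theta<1/2$ and
\[
2\alpha^2\|y_k\|^3\le\frac{2\theta}{m}\,\alpha\lambda_k^2\le\Big(\frac12-\beta\Big)\alpha\lambda_k^2 .
\]
So the line search terminates, with $\zeta_{k+1}>0$ and $\mbg(\zeta_{k+1})\le\mbg(\zeta_k)$. By induction, the above holds for all $k$.

If $\alpha_k<1$, then the trial value $\alpha_k/\rho\le1$ was rejected. Hence $\|y_k\|\ge(\alpha_k/\rho)\|y_k\|>\theta$, and
\[
\mbg(\zeta_k)-\mbg(\zeta_{k+1})\ge\beta\alpha_k\lambda_k^2\ge\beta m\,\alpha_k\|y_k\|^2>\beta\rho\,m\,\theta^2 .
\]
The values $\mbg(\zeta_k)$ never increase and are at least $n\log\delta$. This proves~\eqref{count}.
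\end{proof}

\begin{rem}[First trial value]
The safeguard may also be implemented by starting the backtracking from the largest $\alpha\le1$ that obeys it. If this first trial is less than $1$ and is accepted, then $\|y_k\|\ge\alpha_k\|y_k\|\ge1-\epsilon_+>\theta$, so the last display still holds. Every other damped step follows a rejection. Thus Theorem~\ref{main} covers this version as well, with the same bound.
\end{rem}

\subsection{Conclusion}

LB eventually coincides with KR because short trial steps are always accepted, while long steps lower the barrier function too much to occur infinitely often. The identity~\eqref{row} makes this argument available from the first iteration, so no separate convergence phase is needed. The bound~\eqref{count} can be exponentially large in $n$, and we do not offer it as an estimate of practical running time.

\appendix
\section{Appendix}

Both results below use the residual after a full step. Such a step replaces $B_{p,q}$ by $B_{p,q}(1-y_p)(1-y_q)$, so~\eqref{row} gives
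\begin{equation}\label{residual}
v_{k+1}=y_k\odot(B_ky_k)\qquad\text{whenever }\alpha_k=1 .
\end{equation}

\subsection{Convergence of LB}

In~\cite{WC}, the limits $\lambda_k,y_k,v_k\to0$ are needed to prove the step size theorem. Here they follow from it.

\begin{prop}
Let $A$ have total support. Then $\lambda_k,y_k,v_k\to0$, and $\|y_{k+1}\|\le(2/m)\|y_k\|^2$ for large $k$. The iterates $\zeta_k$ converge to a positive vector that balances $A$ and minimizes $\mbg$.
\end{prop}

\begin{proof}
The values $\mbg(\zeta_k)$ converge. For large $k$, Theorem~\ref{main} gives
\[
\beta m\|y_k\|^2\le\beta\lambda_k^2\le\mbg(\zeta_k)-\mbg(\zeta_{k+1})\to0 .
\]
By~\eqref{row}, $C_{p,p}(1-2\|y\|)\le1\le C_{p,p}(1+2\|y\|)$. Thus $C_k\to I$, that is, $v_k\to0$. For large $k$ the row sums of $B_k$ are at most $2$, so $m\|y_{k+1}\|^2\le\langle v_{k+1},y_{k+1}\rangle$ and~\eqref{residual} yield
\[
m\|y_{k+1}\|\le\|v_{k+1}\|\le2\|y_k\|^2 .
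\]
Hence $\sum_k\|y_k\|<\infty$. Since $\log\zeta_{k+1}-\log\zeta_k=\log(\one-y_k)$ for large $k$, the vectors $\log\zeta_k$ converge. At the limit, $v=0$. As a function of $\log\zeta$, the barrier $\mbg$ is convex with gradient $v$, so the limit is a minimizer.
\end{proof}

\subsection{Necessity of total support}

Algorithm~\ref{LB} is well defined whenever $A$ has support. Indeed, by~\eqref{newton}, either $y_k=0$ and the unit step is accepted, or $\lambda_k^2>0$ and the direction is one of descent. The conclusion of Theorem~\ref{main}, however, requires total support. To show this we use Birkhoff's theorem~\cite{Birkhoff}: every doubly stochastic matrix is a convex combination of permutation matrices.

\begin{prop}
Let $A$ have support. If some run of Algorithm~\ref{LB} has $\alpha_k=1$ for all large $k$, then $A$ has total support.
\end{prop}

\begin{proof}
The bound $\mbg\ge n\log\delta$ from~\eqref{diagonal} needs only one positive diagonal. So~\eqref{test} forces $\lambda_k\to0$. By~\eqref{form}, \eqref{newton} and the Cauchy--Schwarz inequality, every $\zeta>0$ satisfies
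\[
v_p^2=\Big(\sum_qB_{p,q}(y_p+y_q)\Big)^2\le C_{p,p}\lambda^2=(1+v_p)\lambda^2 ,
\]
and hence $|v_p|\le\lambda+\lambda^2$. Thus $v_k\to0$ and $C_k\to I$. Summing the entries of~\eqref{residual} gives, for large $k$,
\[
\langle y_k,C_ky_k\rangle=\lambda_k^2-\langle\one,v_{k+1}\rangle\to0 .
\]
So some iterate has $\|y\|<1/2$. At that iterate, the matrix with entries $X_{i,j}(1-y_i-y_{n+j})$ is positive on $\Sigma$ and zero elsewhere, and it is doubly stochastic by~\eqref{row}. By Birkhoff's theorem, $\Sigma$ is a union of positive diagonals.
\end{proof}

\end{document}
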